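# A speed limit for learning polynomial energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching learns exponentials of degree-$d$ polynomials in $n$ variables in time $n^{O(d)}$, with a sample complexity polynomial in $n$ and in the coefficient bound $B$ (Pabbaraju et al., 2023). We study how far this guarantee can be improved when the dependency graph has small maximum degree $\Delta$. The number of samples drops to logarithmic in $n$, but for statistical query algorithms the exponent of the running time remains linear in $d$. We show: (1) The family contains distributions on $(d-1)/2$ strongly dependent blocks of variables in which every proper subset of the blocks is exponentially close to independent. The usual parity construction fails for real variables, and ours uses products of quaternions instead. (2) Every statistical query learner has cost $n^{(d-3)/2}/\mathrm{polylog}(n)$, both for constant $\Delta$ with $B=\Theta(\log n)$ and for $B=1$ with $\Delta=\Theta(\log^3 n)$. (3) In both regimes, a sparse version of score matching succeeds with $\mathrm{polylog}(n)$ samples in time $n^d\,\mathrm{polylog}(n)$.

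## 1 Introduction

An energy-based model specifies a density only up to a normalizing constant, and that constant is often intractable. Score matching (Hyvärinen, 2005) fits the gradient of the log-density, in which the constant does not appear. Pabbaraju, Rohatgi, Sevekari, Lee, Moitra and Risteski (2023) proved that this is a real advantage for polynomial energies. The likelihood and its gradient are NP-hard to approximate, while score matching solves a linear system and loses only a polynomial factor in statistical efficiency.

The linear system has about $n^d$ unknowns. For a dense polynomial this cost is unavoidable, since it is the size of the answer. A graphical model of bounded degree, however, has only $O(n)$ nonzero coefficients. Can it be learned in time $n^{o(d)}$, while keeping the polynomial dependence on the size of the coefficients that score matching provides?

For binary variables there is a well-known obstruction to time $n^{o(d)}$. Under the density proportional to $\exp(\lambda x_1\cdots x_d)$ on the hypercube, any $d-1$ variables are independent, so a learner is left to search over $d$-tuples. For real variables this argument breaks down. The signs remain $(d-1)$-wise independent, but the *magnitudes* are correlated in pairs. Confining each variable to a double well does not repair it: the correlation stays inverse polynomial in the size of the coefficients, and about $n^2$ covariances expose the interaction (Proposition A.1). A polynomial energy cannot make a variable exactly discrete, so a hard instance must also hide the fluctuations. In this work we construct such an instance.

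We use the family $\mathcal P_{n,d,B}$ of Pabbaraju et al. For a fixed odd $d$, it consists of the densities
$$p_\theta(x)\propto h(x)\exp(\langle\theta,T(x)\rangle),\qquad h(x)=\exp\Big(-\sum_{i=1}^n x_i^{d+1}\Big),\qquad \|\theta\|_\infty\le B,$$
where $T(x)$ lists the monomials of degree $1,\dots,d$. The *dependency graph* joins two variables if they share a monomial with nonzero coefficient. We write $\mathcal P^\Delta_{n,d,B}$ for the members whose graph has maximum degree at most $\Delta$.

Our main result concerns statistical query (SQ) algorithms, which access the distribution through approximate expectations. The *cost* of $q$ queries of tolerance $\tau$ is $q/\tau^2$, which is roughly the work needed to answer them by averaging over samples.

**Theorem 1.1** (Informal, computational lower bound). *Fix an odd $d\ge7$. Every SQ algorithm that learns $\mathcal P^\Delta_{n,d,B}$ has cost at least*
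$$n^{(d-3)/2}/\mathrm{polylog}(n).$$
*This holds for $\Delta=2d-2$ and a suitable $B=\Theta(\log n)$, and also for $B=1$ and a suitable $\Delta=\Theta(\log^3n)$. Learning may mean recovering the graph, the parameters, or the distribution in total variation.*

In particular, an SQ algorithm for bounded-degree graphs with an exponent below $(d-3)/2$ must pay exponentially in $B$. The proof groups the variables according to a random perfect matching of a hypergraph, and places the following distribution on each group.

**Theorem 1.2** (Informal, a hidden interaction). *Let $k=(d-1)/2\ge3$. For every large $B$, the family contains a distribution on $k$ blocks of variables, with a graph of degree $2d-2$, in which any $k-1$ blocks are $e^{-\Omega(B)}$-close to independent. All $k$ blocks together are at total variation distance $1-o(1)$ from the product of their marginals.*

The idea is to let each block carry a quaternion $X_i\in\mathbb R^4$, and to use as the energy $\beta$ times the sum of the squares of two coordinates of $X_1\cdots X_k$. By Archimedes' theorem on the area of a spherical zone, averaging over the direction of any one $X_i$ leaves the factor
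$$\frac{1-e^{-R}}{R},\qquad R=\beta\,|X_1|^2\cdots|X_k|^2 .$$
Up to an exponentially small term, this is a product of functions of single blocks, so the magnitudes reveal almost nothing. The calculation needs rotational symmetry, which $h$ lacks. We restore it to exponential accuracy in two ways, one for each regime of Theorem 1.1.

Finally, we show that the obstruction is computational, and that score matching attains the best exponent up to a factor that tends to $2$ as $d$ grows.

**Theorem 1.3** (Informal, efficiency of sparse score matching). *An $\ell_1$-constrained form of score matching estimates the parameters of any member of $\mathcal P^\Delta_{n,d,B}$ to $\ell_\infty$ error $\epsilon$ from $\mathrm{poly}(\Delta,B,1/\epsilon)\log n$ samples. It is an SQ algorithm of cost $n^d\,\mathrm{poly}(\Delta,B,1/\epsilon)$.*

The proof applies the Fisher information bound of Pabbaraju et al. to conditional distributions of at most $d$ variables, and recovers the coefficients one degree at a time.

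### 1.1 Discussion and related work

**Score matching:** Koehler, Heckett and Risteski (2022) related the efficiency of score matching to Poincaré inequalities, and Pabbaraju et al. (2023) used this connection to obtain asymptotic guarantees for $\mathcal P_{n,d,B}$. Smedira, Jayakumar, Misra, Vuffray and Lokhov (2026) proved finite-sample bounds for structure learning. They assume an $\ell_1$ bound at each variable, which is weaker than bounded degree, and their sample size carries a factor $n^{2d+1}$. Theorem 1.3 has $\log n$ in its place for sparse models. Its proof shares two ingredients with theirs: a loss for each variable, and conditioning on everything outside a small set. For $\ell_1$-regularized score matching in pairwise models, see Lin, Drton and Shojaie (2016).

**Hardness of likelihood vs hardness of learning:** The lower bound of Pabbaraju et al. concerns the oracles needed to optimize one particular loss. Ours concerns the learning problem and covers every SQ algorithm. It has a different source, since our bounded-degree instances have constant treewidth and the difficulty lies in finding the graph. We know of no earlier $n^{\Omega(d)}$ lower bound for these models in a regime where $n^{o(1)}$ samples recover the parameters. Other estimators for continuous graphical models appear in Ren et al. (2021) and Shah, Shah and Wornell (2021).

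**Discrete Markov random fields:** Binary models of order $d$ and bounded degree can be learned in time $n^{O(d)}$ (Klivans and Meka, 2017; Hamilton, Koehler and Moitra, 2017). The closest precedents for Theorem 1.1 are the SQ lower bound of Bresler, Gamarnik and Shah (2014) and the reduction from sparse noisy parity of Klivans and Meka. Both rest on the parity construction above. Gaitonde, Moitra and Mossel (2024) showed that this barrier disappears when the learner observes Glauber dynamics. Fluctuations of real variables also defeat the parity construction, but by Theorem 1.1 the barrier survives.

**Techniques:** Conditioning on a product of group elements is the classical way to obtain limited independence. Archimedes' theorem is the simplest case of the exactness of stationary phase (Duistermaat and Heckman, 1982). Our SQ argument follows the correlation method of Blum et al. (1994) and Feldman et al. (2017). Continuous SQ lower bounds often design a density freely so as to match moments (Diakonikolas, Kane and Stewart, 2017). Here the log-density must be a polynomial of fixed degree with a prescribed leading form.

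## 2 Preliminaries

Throughout, $d$ is a fixed odd integer. In Sections 3 and 4 we assume $d\ge7$ and set $k=(d-1)/2\ge3$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. The exponents in $\mathrm{poly}(\cdot)$ also depend only on $d$, and "large" means larger than a constant depending on $d$.

**Polynomial notation:** For a multi-index $a$, we write $x^a$ for the corresponding monomial and $|a|$ for its degree. A polynomial $g=\sum_a g_ax^a$ has $\|g\|_1=\sum_a|g_a|$. We call a member of $\mathcal P^\Delta_{n,d,B}$ *nondegenerate* if every edge of its graph lies in a monomial whose coefficient has magnitude at least $3\Delta^{-d}$.

**Statistical queries:** An SQ algorithm (Kearns, 1998; Feldman et al., 2017) adaptively chooses measurable functions $\phi:\mathbb R^n\to[-1,1]$. For each one it receives a number within $\tau$ of $\mathbb E_p\phi$. It may be randomized, and it must succeed for all valid answers.

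**Quaternions:** We identify $\mathbb R^4$ with the quaternions, so that $|uv|=|u||v|$. The unit sphere $S^3$ is then a group, and its uniform measure is invariant under multiplication and inversion. For $u=u_0+u_1\mathbf i+u_2\mathbf j+u_3\mathbf k$, define
$$Q(u)=u_2^2+u_3^2 .$$
If $g$ is uniform on $S^3$, then $Q(g)$ is uniform on $[0,1]$. Indeed, writing $g$ as a normalized Gaussian vector gives $Q(g)=E_1/(E_1+E_2)$ with $E_1,E_2$ i.i.d. exponential. This is the form of Archimedes' theorem that we use. It shows that for every $R>0$,
$$\ell_R(g)=\frac{R\,e^{-RQ(g)}}{1-e^{-R}}\tag{1}$$
is a probability density with respect to the uniform measure on $S^3$.

**Results that we cite:** We use the following two theorems.

**Theorem 2.1** (Pabbaraju et al., 2023, Theorem 4.1). *Let $p\in\mathcal P_{n,d,B}$ with $B\ge2$. Every polynomial $g$ of degree at most $d$ satisfies $\operatorname{Var}_p(g)\ge(nB)^{-O(d^3)}\sum_{a\ne0}g_a^2$.*

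**Theorem 2.2** (Bondarenko, Radchenko and Viazovska, 2013). *There is an absolute integer $C_0$ such that for every $t\ge1$, the sphere $S^3$ has a $t$-design of $C_0t^3$ points. That is, every polynomial of degree at most $t$ has the same average over these points as over $S^3$.*

## 3 Hiding an Interaction in $\mathcal P_{n,d,B}$

This section proves the formal version of Theorem 1.2.

**Theorem 3.1.** *There is $c_0>0$, depending only on $d$, such that the following holds for every large integer $\beta$. Take either*

- *(a) $s=4(\beta+1)$, $\Delta=2d-2$, $B=2^{k+2}\beta$, or*
- *(b) $s=C_0\beta^3$, $\Delta=ks$, $B=1$.*

*Then there are a nondegenerate $p\in\mathcal P^\Delta_{ks,d,B}$ on $k$ blocks of $s$ variables, and a distribution $\nu$ on $\mathbb R^s$, such that:*

1. *The marginal of $p$ on any $k-1$ blocks is within total variation distance $e^{-c_0\beta}$ of $\nu^{\otimes(k-1)}$.*
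2. *$\mathrm{TV}(p,\nu^{\otimes k})\ge1-3\beta^{-1/2}$.*

We first build a single block from which a nearly rotation-invariant quaternion can be read off. We then couple $k$ such blocks.

### 3.1 Neutralizing the base measure

**Definition 3.2** (Round block). A *round block* consists of a finite measure $\mu$ on $\mathbb R^s$ and a linear map $X:\mathbb R^s\to\mathbb R^4$. The density of $\mu$ must be proportional to $h\,e^{P_0}$ for a polynomial $P_0$ of degree at most $d$. The image of $\mu$ under $X$ must have a density $f$ such that:

- (i) $f\le C$ everywhere, and $f(x)\ge c$ for $|x|\le2$;
- (ii) $|f(x)-f(x')|\le C2^{-\beta}$ whenever $|x|=|x'|\le2$.

The first construction uses a new variable to complete the term $z^{d+1}$ of the base measure to a square. The new variable brings its own term of degree $d+1$, so we repeat the step along a path. The result is an energy of Rosenbrock type, in which the one uncancelled term sits at the far end of the path.

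**Lemma 3.3** (Path block). *On the variables $z_0,\dots,z_\beta$, consider the polynomial*
$$\sum_{l=1}^\beta\big(2\sqrt\beta\,z_lz_{l-1}^{k+1}-\beta z_l^2\big).$$
*Let $P_0$ be the sum of four copies of it on disjoint variables, and let $X$ list the four copies of $z_0$. For large $\beta$, and with a suitable scaling of $\mu$, this is a round block.*

*Proof.* The degree of $P_0$ is $k+2\le d$. Since $2(k+1)=d+1$, the energy of one copy, including the base measure, is
$$\sum_{l=1}^\beta\big(\sqrt\beta\,z_l-z_{l-1}^{k+1}\big)^2+z_\beta^{d+1}.$$
Let $\xi_1,\dots,\xi_\beta$ be independent $N(0,1/2)$ variables, and set $Z_0=z$ and $Z_l=(Z_{l-1}^{k+1}+\xi_l)/\sqrt\beta$. Integrating out $z_1,\dots,z_\beta$ at $z_0=z$ leaves a constant multiple of
$$w(z)=\mathbb E\exp(-Z_\beta^{d+1})\le1.$$
We scale $\mu$ so that $f$ is the product of $w$ over the four coordinates.

With probability at least $1-2\beta e^{-\beta}$, we have $|\xi_l|\le\sqrt\beta$ for all $l$. Suppose this occurs and $\sqrt\beta\ge(k+1)2^{k+1}$. Then each map $z\mapsto(z^{k+1}+\xi_l)/\sqrt\beta$ sends $[-2,2]$ into itself and is $\frac12$-Lipschitz there. Hence $w\ge\frac12\exp(-2^{d+1})$ on $[-2,2]$. Running the recursion from $z,z'\in[-2,2]$ with the same noise gives
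$$|w(z)-w(z')|\le C2^{-\beta}+2\beta e^{-\beta}\le C2^{-\beta}.$$
Properties (i) and (ii) follow. ∎

The second construction leaves the base measure alone and projects it along a spherical design. This makes the first $\beta$ cumulant tensors rotation invariant. The proof is in Appendix A.

**Lemma 3.4** (Design block). *Let $v_1,\dots,v_s$ be a $\beta$-design on $S^3$ with $s=C_0\beta^3$. Let $\mu$ be the probability measure proportional to $h$, and let $X(y)=s^{-1/2}\sum_jy_jv_j$. For large $\beta$, this is a round block with $P_0=0$.*

### 3.2 Coupling the blocks

We use the path block in case (a) and the design block in case (b). For blocks $y_1,\dots,y_k\in\mathbb R^s$, write
$$X_i=X(y_i),\qquad \rho_i=|X_i|^2,\qquad g_i=X_i/|X_i|,\qquad R=\beta\rho_1\cdots\rho_k .$$

**Definition 3.5** (Gadget). The *gadget* is the distribution
$$p(dy)\propto\exp\Big(-\beta\sum_{i=1}^k(\rho_i-1)^2-\beta\,Q(X_1\cdots X_k)\Big)\prod_{i=1}^k\mu(dy_i).\tag{2}$$

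**Lemma 3.6.** *The gadget is a nondegenerate member of $\mathcal P^\Delta_{ks,d,B}$. Moreover, some monomial involving all $k$ blocks has a coefficient of magnitude at least $3\Delta^{-d}$.*

*Proof.* The exponent in (2) has degree $2k<d$. In both cases $X(y)=\lambda\sum_jy_jv_j$, for unit vectors $v_j$ such that $\sum_jv_jv_j^\top$ is a multiple of the identity. In case (a), $\lambda=1$ and the sum has four terms. In case (b), $\lambda=s^{-1/2}$.

The polynomials $P_0$, the radial terms and the coupling term have no nonconstant monomial in common. The coefficients of $P_0$ have magnitude at most $\beta$ in case (a) and vanish in case (b). The nonconstant radial coefficients have magnitude at most $\beta\max(24\lambda^4,4\lambda^2)$, and the coupling coefficients at most $2^k\beta\lambda^{2k}$. These are all at most $B$.

In case (a), a copy of $z_0$ is adjacent only to the other $4k-1$ such copies and to one path variable. So the degree is at most $4k=2d-2$. In case (b) there are only $ks$ variables.

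The coefficient of $\prod_iy_{i,j_i}^2$ is $-\beta\lambda^{2k}Q(v_{j_1}\cdots v_{j_k})$. Averaging $Q(v_{j_1}\cdots v_{j_k})$ over any one index gives $1/2$, the mean of this quadratic form over $S^3$. Since $k\ge3$, every edge between different blocks therefore lies in a monomial that involves all blocks and has a coefficient of magnitude at least $\beta\lambda^{2k}/2$. Within a block, two variables $y_j,y_l$ that enter $X$ share the monomial $y_j^2y_l^2$, whose coefficient is $-\beta\lambda^4(2+4\langle v_j,v_l\rangle^2)$. Path edges have coefficient $2\sqrt\beta$. All of these magnitudes exceed $3\Delta^{-d}$. ∎

We now compare $p$ with a distribution that is exactly $(k-1)$-wise independent. Let $\bar f(x)$ be the average of $f$ over the sphere of radius $|x|$. With $X=X(y)$ and $\rho=|X|^2$, define the probability measure
$$\nu(dy)\propto\mathbf 1\big[\tfrac12\le\rho\le2\big]\;\frac{\bar f(X)}{f(X)}\;\frac{e^{-\beta(\rho-1)^2}}{\rho}\;\mu(dy).$$
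Under $\nu$ the density of $X$ is radial. So $X/|X|$ is uniform on $S^3$ and independent of $\rho$. Define
$$L(y_1,\dots,y_k)=\ell_R(g_1\cdots g_k),\qquad\tilde p=L\cdot\nu^{\otimes k}.$$
By (1) and the invariance of the uniform measure,
$$\int L\;\nu(dy_i)=1\quad\text{for each } i \text{ and all values of the other blocks.}\tag{3}$$
Thus $\tilde p$ is a probability measure under which any $k-1$ blocks have law $\nu^{\otimes(k-1)}$. On the support of $\nu^{\otimes k}$ we have
$$2^{-k}\beta\le R\le2^k\beta,\qquad L\le\Lambda:=2^{k+1}\beta.\tag{4}$$

**Lemma 3.7.** *For large $\beta$, we have $\mathrm{TV}(p,\tilde p)\le e^{-c_0\beta}$ and $\mathrm{TV}(\tilde p,\nu^{\otimes k})\ge1-2\beta^{-1/2}$.*

*Proof.* Let $\mathcal E$ be the event that every $\rho_i$ lies in $[\frac12,2]$. We have $R\,Q(g_1\cdots g_k)=\beta\,Q(X_1\cdots X_k)$. The factor $R$ in (1) cancels the $k$ factors $1/\rho_i$ in $\nu^{\otimes k}$, so
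$$\frac{d\tilde p}{dp}\propto\frac{\mathbf 1_{\mathcal E}}{1-e^{-R}}\prod_{i=1}^k\frac{\bar f(X_i)}{f(X_i)}.$$
By (4) and Definition 3.2, the right side is within $Ce^{-c\beta}$ of $1$ on $\mathcal E$. Hence $\mathrm{TV}(\tilde p,\,p(\cdot\mid\mathcal E))\le Ce^{-c\beta}$.

Next we bound $p(\mathcal E^c)$. Outside $\mathcal E$, some $(\rho_i-1)^2$ is at least $1/4$. Since $f\le C$ and $Q\ge0$, the right side of (2) gives $\mathcal E^c$ mass at most
$$Ce^{-(\beta-1)/4}\Big(\int_{\mathbb R^4}e^{-(|x|^2-1)^2}dx\Big)^k\le Ce^{-\beta/4}.$$
To bound its total mass from below, restrict each $X_i$ to the shell $|\rho_i-1|\le\beta^{-1/2}$. Each shell has volume at least $c\beta^{-1/2}$, and $f\ge c$ on it. The average of the coupling factor over directions is $(1-e^{-R})/R\ge c/\beta$. So the total mass is at least $c\beta^{-1-k/2}$, and $p(\mathcal E^c)\le C\beta^{1+k/2}e^{-\beta/4}$. This proves the first claim.

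For the second claim, consider the event $Q(g_1\cdots g_k)\le\beta^{-1/2}$. Its probability under $\nu^{\otimes k}$ is $\beta^{-1/2}$. Under $\tilde p$, given the radii, $Q(g_1\cdots g_k)$ has density proportional to $e^{-Rt}$ on $[0,1]$. The event then fails with probability at most $\exp(-2^{-k}\sqrt\beta)\le\beta^{-1/2}$. ∎

**Proof of Theorem 3.1.** Combine Lemmas 3.6 and 3.7 with (3) and the triangle inequality. ∎

## 4 Hardness of Learning Sparse Models

This section proves the formal version of Theorem 1.1.

**Theorem 4.1.** *Fix one of the following tasks: output the dependency graph; output $\hat\theta$ with $\|\hat\theta-\theta\|_\infty\le\Delta^{-d}$; or output any distribution within total variation distance $1/3$ of $p_\theta$. Suppose that an SQ algorithm with $q$ queries of tolerance $\tau$ performs this task with probability at least $2/3$ for every nondegenerate $p_\theta\in\mathcal P^\Delta_{n,d,B}$.*

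*(a) If $\Delta=2d-2$, $B$ is large, and $n\ge B^4$, then*
$$q/\tau^2\ge c\,\min\big\{n^{k-1}/B^{k+1},\ e^{cB}\big\}.$$

*(b) If $B=1$, $\Delta$ is large, and $n\ge\Delta^2$, then*
$$q/\tau^2\ge c\,\min\big\{n^{k-1}/\Delta^{k},\ e^{c\Delta^{1/3}}\big\}.$$

Since $k-1=(d-3)/2$, Theorem 1.1 follows by taking $B=C\log n$ or $\Delta=\lceil C\log^3n\rceil$.

In the discrete setting one hides a single parity among independent spins. Here the unused blocks would need to have law $\nu$, which contains the factor $1/\rho$ and does not belong to the family. We therefore put *every* block into a gadget and hide the grouping.

**Definition 4.2** (Hidden matching). Take $km$ blocks, divided into $k$ parts of $m$ blocks each. A *tuple* contains one block from each part. A *matching* $M$ is a partition of all the blocks into $m$ tuples. Let $p_M$ be the product of copies of $p$ over the tuples of $M$, and define $\tilde p_M$ from $\tilde p$ in the same way.

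If $n>ksm$, the remaining variables are independent with density proportional to $h$. We integrate them out of every query and ignore them below. By Lemmas 3.6 and 3.7, $p_M$ is a nondegenerate member of $\mathcal P^\Delta_{n,d,B}$, and
$$\mathrm{TV}(p_M,\tilde p_M)\le me^{-c_0\beta}.\tag{5}$$

### 4.1 Correlations between matchings

In this subsection, inner products are taken in $L^2(\nu^{\otimes km})$. For a tuple $e$, let $u_e$ be the function $L-1$ applied to the blocks of $e$. For a set $F$ of disjoint tuples, let $u_F=\prod_{e\in F}u_e$. The density of $\tilde p_M$ is then $\sum_{F\subseteq M}u_F$. By (3),
$$\langle u_F,u_{F'}\rangle=0\quad\text{unless } F \text{ and } F' \text{ cover the same blocks.}\tag{6}$$

Any two full matchings cover the same blocks, and $\|u_M\|$ is exponentially large in $m$. So (6) alone does not suffice, and we also need a spectral gap.

**Lemma 4.3.** *Let $R$ satisfy (4), and let $w\in S^3$. The operator on $L^2(S^3)$ with kernel $(g_1,g_2)\mapsto\ell_R(g_1g_2w)-1$ has Hilbert–Schmidt norm at most $\sqrt\Lambda$. Its operator norm is at most $1-\gamma$, where $\gamma=c/\beta\le1/2$.*

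*Proof.* The squared Hilbert–Schmidt norm is $\int\ell_R^2-1\le\Lambda$.

The substitution $g=g_1$, $g'=(g_2w)^{-1}$ preserves measure and turns the kernel into $\ell_R(gg'^{-1})-1$. Let $H(g)=g^{-1}\mathbf i\,g$ be the Hopf map. It sends the uniform measure on $S^3$ to the uniform measure on the sphere $S^2$ of imaginary unit quaternions. Every unit quaternion $a$ satisfies $\langle a\mathbf ia^{-1},\mathbf i\rangle=1-2Q(a)$, and therefore
$$1-2Q(gg'^{-1})=\langle H(g),H(g')\rangle.$$
So the kernel is the pullback of a symmetric kernel on $S^2$ that depends only on the inner product. By the Funk–Hecke formula, its nonzero eigenvalues are among the numbers $\mathbb E\,P_l(1-2t)$ with $l\ge1$. Here $P_l$ is the Legendre polynomial, and $t$ has density proportional to $e^{-Rt}$ on $[0,1]$. Subtracting $1$ from the kernel has removed the term $l=0$.

Laplace's formula states that $P_l(z)=\frac1\pi\int_0^\pi(z+i\sqrt{1-z^2}\cos\varphi)^l\,d\varphi$ for $z\in[-1,1]$. The base of the power has modulus at most $1$. For $l\ge1$, Cauchy–Schwarz then gives
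$$|P_l(z)|\le\sqrt{(1+z^2)/2}\le1-(1-z^2)/4 .$$
Thus every eigenvalue has modulus at most $1-\mathbb E[t(1-t)]$. Finally, $t\in[1/R,2/R]$ with probability at least $e^{-1}-e^{-2}$, so $\mathbb E[t(1-t)]\ge c/\beta$. ∎

**Lemma 4.4.** *Let $F$ consist of $j$ disjoint tuples, and let $F'$ be a uniformly random partition of the same blocks into tuples. With $K=4\Lambda$,*
$$\mathbb E_{F'}\,|\langle u_F,u_{F'}\rangle|\le\binom{K+j-1}{j}e^{-2\gamma j}.$$

*Proof.* Each of $F$ and $F'$ pairs the $j$ blocks in part 1 with the $j$ blocks in part 2. The union of the two pairings is a disjoint union of even cycles, where a common pair counts as a cycle of length two. The number $N$ of cycles is distributed as the number of cycles of a uniform permutation of $j$ elements.

Fix $F'$. Condition on all the radii and on the blocks in parts $3,\dots,k$. The directions in parts 1 and 2 remain independent and uniform, and each $u_e$ becomes a kernel as in Lemma 4.3. The conditional expectation of $u_Fu_{F'}$ factors over the cycles.

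A cycle of length $2b$ contributes the trace of a product of $2b$ such operators or their transposes. We bound two factors in Hilbert–Schmidt norm and the others in operator norm. The trace therefore has modulus at most $\Lambda(1-\gamma)^{2b-2}\le K(1-\gamma)^{2b}$. Hence
$$|\langle u_F,u_{F'}\rangle|\le K^Ne^{-2\gamma j}.$$
The lemma follows from the standard identity $\mathbb E\,K^N=K(K+1)\cdots(K+j-1)/j!$. ∎

We can now show that a single query depends very little on the matching.

**Lemma 4.5.** *Let $\beta$ be large, let $m\ge\beta^3$, and let $M$ be a uniformly random matching. For every $\phi$ with $|\phi|\le1$,*
$$\operatorname{Var}_M\big(\mathbb E_{\tilde p_M}\phi\big)\le C\beta^2m^{1-k}.$$

*Proof.* Write $\mathbb E_{\tilde p_M}\phi=\langle\phi,1\rangle+Y(M)+Z(M)$, where
$$Y(M)=\sum_{e\in M}\langle\phi,u_e\rangle,\qquad Z(M)=\langle\phi,U_M\rangle,\qquad U_M=\sum_{F\subseteq M,\ |F|\ge2}u_F .$$
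It suffices to bound $\operatorname{Var}Y$ and $\mathbb EZ^2$. We view $M$ as $k-1$ independent uniform bijections from part 1 to the other parts.

**Single tuples.** The functions $u_e$ are orthogonal by (6), and $\|u_e\|^2\le\Lambda$. Bessel's inequality gives $\sum_e\langle\phi,u_e\rangle^2\le\Lambda$. Now consider row $e$ of the covariance matrix of the indicators $\mathbf 1[e\in M]$.

- The diagonal entry is at most $m^{1-k}$.
- At most $km^{k-1}$ other tuples meet $e$, and each has entry $-m^{2-2k}$.
- At most $m^k$ tuples are disjoint from $e$, and each has entry $(m(m-1))^{1-k}-m^{2-2k}\in[0,Cm^{1-2k}]$.

So all absolute row sums are at most $Cm^{1-k}$, and $\operatorname{Var}Y\le C\Lambda m^{1-k}$.

**Larger sets.** Let $M'$ be an independent copy of $M$, and put $\omega=\max_M\mathbb E_{M'}|\langle U_M,U_{M'}\rangle|$. Using $\|\phi\|\le1$, then $|Z(M)Z(M')|\le\frac12(Z(M)^2+Z(M')^2)$ and symmetry, we get
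$$(\mathbb EZ^2)^2=\big\langle\phi,\mathbb E[Z(M)U_M]\big\rangle^2\le\mathbb E\big[Z(M)Z(M')\langle U_M,U_{M'}\rangle\big]\le\omega\,\mathbb EZ^2 .$$
Thus $\mathbb EZ^2\le\omega$.

Fix $F\subseteq M$ of size $j$. With probability $\binom mj^{1-k}$, some $F'\subseteq M'$ covers exactly the same blocks. Conditionally on this event, $F'$ is uniform. By (6) and Lemma 4.4,
$$\omega\le\sum_{j=2}^ma_je^{-2\gamma j},\qquad a_j=\binom mj^{2-k}\binom{K+j-1}{j}.$$
We have $K\le m/8$ and $k\ge3$. For $j\le m/4$ it follows that
$$\frac{a_{j+1}}{a_j}=\Big(\frac{j+1}{m-j}\Big)^{k-2}\,\frac{K+j}{j+1}\le\frac{K+j}{m-j}\le\frac12 .$$
So the terms with $j\le m/4$ sum to at most $2a_2\le CK^2m^{4-2k}\le C\beta^2m^{1-k}$.

The remaining terms sum to at most $m(2m)^Ke^{-\gamma m/2}$. Since $m\ge\beta^3$, we have $K\le Cm^{1/3}$ and $\gamma m\ge cm^{2/3}$. This contribution is therefore at most $m^{1-k}$ for large $\beta$. ∎

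### 4.2 From correlations to statistical queries

**Proof of Theorem 4.1.** Set $\beta=\lfloor B/2^{k+2}\rfloor$ in case (a), and $\beta=\lfloor(\Delta/(kC_0))^{1/3}\rfloor$ in case (b). Take the corresponding gadget, and let
$$m=\Big\lfloor\min\Big\{\frac n{ks},\ e^{c_0\beta/(k+1)}\Big\}\Big\rfloor .$$
The hypotheses give $m\ge\beta^3$, and (5) gives $\mathrm{TV}(p_M,\tilde p_M)\le m^{-k}$.

First we check that any fixed output is correct for at most one matching. Let $M\ne M'$ and pick $e\in M\setminus M'$. By Lemma 3.6, $p_M$ has a coefficient of magnitude at least $3\Delta^{-d}$ on a monomial involving all blocks of $e$. In $p_{M'}$, these blocks do not all lie in one connected component, so that coefficient is zero. This settles the first two tasks.

For the third task, note that $e$ meets each tuple of $M'$ in at most $k-1$ blocks. So under $\tilde p_{M'}$ the blocks of $e$ have law $\nu^{\otimes k}$. Lemma 3.7 gives $\mathrm{TV}(p_M,p_{M'})\ge1-2\beta^{-1/2}-2m^{-k}>2/3$, as required.

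It follows that $q\ge1$. We claim that
$$q/\tau^2\ge c\,m^{k-1}/\beta^2.\tag{7}$$
This is immediate if $\tau<2m^{-k}$, so assume $\tau\ge2m^{-k}$.

Let $\bar a(\phi)=\mathbb E_M\mathbb E_{\tilde p_M}\phi$. Consider the oracle for $p_M$ that returns $\bar a(\phi)$ whenever this is a valid answer, and the exact expectation otherwise. Fix the algorithm's random choices and run it with the answers $\bar a(\phi)$, allowing at most $q$ queries. The queries and the output of this reference run do not depend on $M$.

An answer $\bar a(\phi)$ can be invalid for $p_M$ only if $|\mathbb E_{\tilde p_M}\phi-\bar a(\phi)|>\tau/2$. By Lemma 4.5, Chebyshev's inequality and a union bound, the true run differs from the reference run for at most a $Cq\beta^2m^{1-k}/\tau^2$ fraction of the matchings. Averaging over the algorithm's randomness,
$$\frac23\le\frac1{(m!)^{k-1}}+\frac{Cq\beta^2m^{1-k}}{\tau^2}.$$
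This proves (7). Substituting the values of $\beta$, $s$ and $m$ gives both parts of the theorem. ∎

The same proof applies to the easier task of naming a single edge between two different blocks, since a fixed pair of blocks shares a tuple with probability at most $1/m$.

## 5 Statistical Efficiency of Sparse Score Matching

This section proves the formal version of Theorem 1.3. Here $d\ge3$ is odd.

**Theorem 5.1.** *Let $\Delta,B\ge1$ and $\epsilon\in(0,1)$. There are a quantity $\Gamma=\mathrm{poly}(\Delta,B,1/\epsilon)$ and an SQ algorithm that makes at most $\Gamma n^d$ queries of tolerance $1/\Gamma$, with the following guarantee. For every $p_\theta\in\mathcal P^\Delta_{n,d,B}$, it returns $\hat\theta$ with*
$$\|\hat\theta-\theta\|_\infty\le\epsilon,\qquad\operatorname{supp}\hat\theta\subseteq\operatorname{supp}\theta.$$
*With probability at least $0.99$, the algorithm can be implemented from $O(\Gamma^2\log n)$ samples using $n^d\,\mathrm{poly}(\Gamma,\log n)$ arithmetic operations.*

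For $\epsilon=\Delta^{-d}$, the algorithm recovers the graph of every nondegenerate model. In both regimes of Theorem 1.1 it therefore finds the hidden matching from $\mathrm{polylog}(n)$ samples.

Let $f_i=\partial_i\langle\theta,T\rangle$. This polynomial has degree at most $d-1$ and at most $S=(\Delta+2)^{d-1}$ monomials, so $\|f_i\|_1\le W:=dBS$. Write $\|\cdot\|$ for the norm of $L^2(p_\theta)$. Integration by parts gives, for every polynomial $g$,
$$\mathbb E[\partial_ig]=(d+1)\,\mathbb E[x_i^dg]-\mathbb E[f_ig].\tag{8}$$
The score matching loss for coordinate $i$ is therefore
$$J_i(g):=\mathbb E\big[\partial_ig+\tfrac12g^2-(d+1)x_i^dg\big]=\tfrac12\|g-f_i\|^2-\tfrac12\|f_i\|^2.\tag{9}$$
Lemma B.1 shows that $\mathbb E|x^a|\le W^{|a|}$ for $|a|\le4d$. Hence $\|g\|\le A\|g\|_1$ whenever $\deg g\le d$, where $A=W^d$.

We first show that a small loss controls the coefficients of top degree, with no dependence on $n$.

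**Lemma 5.2.** *There is $\kappa=\mathrm{poly}(\Delta,B)\ge1$ such that $|g_a|\le\kappa\|g\|$ whenever $\deg g\le|a|\le d$.*

*Proof.* The case $a=0$ is trivial. Otherwise, let $U$ be the set of variables in $x^a$, so that $|U|\le d$. Put $H=W\sqrt{2d\Delta}$. By Markov's inequality and a union bound, with probability at least $1/2$ every neighbor of $U$ outside $U$ has magnitude at most $H$.

Condition on values of the variables outside $U$ with this property. The conditional law of $x_U$ then lies in $\mathcal P_{|U|,d,B'}$ with $B'=\lceil WH^d\rceil$. Since $\deg g\le|a|$, the coefficient of $x^a$ in the restriction of $g$ is still $g_a$. By Theorem 2.1, the conditional second moment of $g$ is at least $g_a^2/\mathrm{poly}(B')$. Averaging over the conditioning proves the lemma. ∎

Next we minimize the loss over an $\ell_1$ ball by the method of Frank and Wolfe (1956).

**Lemma 5.3.** *Let $r\le d-1$ and $\delta\in(0,1)$, and let $\mathcal G=\{g:\deg g\le r,\ \|g\|_1\le W\}$. Let $\hat f$ be a given polynomial of degree at most $d-1$, with at most $S$ monomials and $\|\hat f\|_1\le W+1$. One can find $g\in\mathcal G$ with*
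$$J_i(\hat f+g)\le\min_{g'\in\mathcal G}J_i(\hat f+g')+\delta^2/2$$
*using $n^{d-1}\mathrm{poly}(W/\delta)$ operations and moment estimates. Each estimate is of a moment of degree at most $2d-1$, to accuracy $\xi=\delta^2/(36W^2)$.*

*Proof.* The derivative of the objective in the coefficient $g_a$ is
$$\mathbb E\big[\partial_ix^a+(\hat f+g-(d+1)x_i^d)\,x^a\big].$$
This is a combination of moments of degree at most $2d-1$ with total weight at most $3W$. So we know it to within $3W\xi$.

Start from $g=0$. At each step, choose the vertex $v=\pm Wx^a$ of $\mathcal G$ that minimizes the inner product with the estimated gradient, and replace $g$ by $g+\eta(v-g)$. Here $\eta=\delta^2/(12W^2A^2)$.

Let $e_l$ be the excess loss after $l$ steps. By (9), convexity, and the bound $\|v-g\|\le2WA$,
$$e_{l+1}\le(1-\eta)e_l+6\eta W^2\xi+2\eta^2W^2A^2 .$$
Iterating gives $e_l\le e^{-\eta l}e_0+\delta^2/3$. Since $e_0\le\frac12A^2(2W+1)^2$, it suffices to take $\mathrm{poly}(W/\delta)$ steps. Each step adds at most one monomial to $g$ and evaluates $O(n^{d-1})$ derivatives. ∎

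**Proof of Theorem 5.1.** Put $\delta_r=\epsilon\,(7S\kappa A)^{-r}$ for $0\le r\le d$. Fix $i$, and write $f_i^{>r}$ and $f_i^{\le r}$ for the parts of $f_i$ of degree above $r$ and at most $r$.

We run stages $r=d-1,\dots,0$. Before stage $r$, we hold a polynomial $\hat f$ whose monomials all occur in $f_i^{>r}$, and which satisfies $\|\hat f-f_i^{>r}\|_1\le\delta_{r+1}$. Initially $\hat f=0$.

In stage $r$, apply Lemma 5.3 with $\delta=\delta_d$. Since $f_i^{\le r}\in\mathcal G$, equation (9) shows that the result $g$ satisfies
$$\|\hat f+g-f_i\|^2\le A^2\delta_{r+1}^2+\delta_d^2\le4A^2\delta_{r+1}^2 .$$
Hence $\|g-f_i^{\le r}\|\le3A\delta_{r+1}$. By Lemma 5.2, each degree-$r$ coefficient of $g$ is within $\zeta=3\kappa A\delta_{r+1}$ of the corresponding coefficient of $f_i$.

Add to $\hat f$ those degree-$r$ terms of $g$ whose coefficients exceed $\zeta$ in magnitude. Every monomial added occurs in $f_i$, and every degree-$r$ coefficient now has error at most $2\zeta$. The total $\ell_1$ error is at most $\delta_{r+1}+2S\zeta\le\delta_r$, so the invariant is preserved.

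After the last stage, $\|\hat f-f_i\|_1\le\epsilon$. The coefficient of $x^a/x_i$ in $f_i$ is $a_i\theta_a$. We therefore read off $\hat\theta_a$ from the estimate for any one variable $x_i$ in $x^a$. Over all $i$, this uses $n^d\,\mathrm{poly}(\Delta,B,1/\epsilon)$ moment estimates.

It remains to obtain the moments from bounded queries. For $|a|\le2d-1$, clip $x^a$ to the interval $[-V,V]$, where $V=2W^{4d}/\xi$. This changes its mean by at most $\mathbb E[x^{2a}]/V\le\xi/2$. So one query of tolerance $\xi/(2V)$ suffices.

All these queries come from a fixed list of at most $(n+1)^{2d}$ functions. By Hoeffding's inequality and a union bound, $O(\Gamma^2\log n)$ samples answer the whole list with probability at least $0.99$. Only the entries that the algorithm requests need to be computed. ∎

## 6 Conclusion

For polynomial energies of degree $d$, sparsity reduces the sample complexity of score matching to logarithmic in the dimension. It does not remove the cost $n^{\Theta(d)}$ for any statistical query algorithm that depends polynomially on the coefficient bound.

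Three questions remain open. First, our bounds place the optimal exponent between $(d-3)/2$ and $d$, and the factor of two comes from squaring a multilinear form. Second, the lower bound is for statistical queries only. We do not have a reduction from a standard assumption such as sparse noisy parity. Third, the construction needs either $B$ or $\Delta$ to grow polylogarithmically, because of the term $e^{-R}$ in (1). We do not know whether $n^{\Omega(d)}$ is necessary when both are constant.

## References

- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- A. Bondarenko, D. Radchenko and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics* 178, 2013.
- G. Bresler, D. Gamarnik and D. Shah. Structure learning of antiferromagnetic Ising models. *NeurIPS*, 2014.
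- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- J. Duistermaat and G. Heckman. On the variation in the cohomology of the symplectic form of the reduced phase space. *Inventiones Mathematicae* 69, 1982.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM* 64, 2017.
- M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3, 1956.
- J. Gaitonde, A. Moitra and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284, 2024.
- L. Hamilton, F. Koehler and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NeurIPS*, 2017.
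- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR* 6, 2005.
- S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis* 10, 1980.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45, 1998.
- A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
- F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726, 2022.
- L. Lin, M. Drton and A. Shojaie. Estimation of high-dimensional graphical models using regularized score matching. *Electronic Journal of Statistics* 10, 2016.
- C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra and A. Risteski. Provable benefits of score matching. arXiv:2306.01993, 2023.
- C. Ren, S. Misra, M. Vuffray and A. Lokhov. Learning continuous exponential families beyond Gaussian. arXiv:2102.09198, 2021.
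- A. Shah, D. Shah and G. Wornell. On learning continuous pairwise Markov random fields. *AISTATS*, 2021.
- D. Smedira, A. Jayakumar, S. Misra, M. Vuffray and A. Lokhov. Finite sample bounds for learning with score matching. arXiv:2605.14168, 2026.

## A Technical Details for Section 3

**Proof of Lemma 3.4.** Let $\chi$ be the characteristic function of the density proportional to $e^{-y^{d+1}}$ on $\mathbb R$, and let $\sigma^2$ be its variance. The characteristic function of $X$ is
$$\hat f(\omega)=\prod_{j=1}^s\chi\big(\langle\omega,v_j\rangle/\sqrt s\big).$$

We first bound its decay. We have $\chi(t)=1-\sigma^2t^2/2+O(t^4)$ near zero and $|\chi(t)|<1$ for $t\ne0$. Moreover, $\chi$ decays faster than any power. Hence there is $c_1>0$ with $|\chi(t)|\le(1+c_1t^2)^{-1}$ for all real $t$.

The numbers $\langle\omega,v_j\rangle^2/|\omega|^2$ lie in $[0,1]$, and they sum to $s/4$ by the design property. By concavity of the logarithm, for $s\ge24$,
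$$|\hat f(\omega)|\le\Big(1+\frac{c_1|\omega|^2}s\Big)^{-s/4}\le G(\omega)\Big(1+\frac{c_1|\omega|^2}s\Big)^{-s/8},\tag{10}$$
where $G(\omega)=(1+c_1|\omega|^2/24)^{-3}$ is integrable on $\mathbb R^4$.

Since $\chi$ is entire, there is $r_0>0$ such that $\log\chi$ is analytic and bounded by $1$ in modulus on the complex disc $|t|\le r_0$. Its Taylor coefficients $b_l$ satisfy $|b_l|\le r_0^{-l}$. For $|\omega|\le r_0\sqrt s/8$,
$$\log\hat f(\omega)=\sum_{l\ge2}b_l\,s^{-l/2}\sum_{j=1}^s\langle\omega,v_j\rangle^l.\tag{11}$$

For fixed $\omega$, the right side is $-\sigma^2|\omega|^2/8+O(|\omega|^3/\sqrt s)$. By (10), dominated convergence and Fourier inversion, $f$ converges uniformly to the density of $N(0,\sigma^2I/4)$ as $\beta\to\infty$. This proves (i).

For (ii), the design property makes the terms of (11) with $l\le\beta$ rotation invariant. The other terms sum to at most $s8^{-\beta}$ in modulus. So for every rotation $O$ and every $|\omega|\le r_0\sqrt s/8$,
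$$|\hat f(O\omega)-\hat f(\omega)|\le4s8^{-\beta}G(\omega).$$
For larger $|\omega|$, the difference is at most $2e^{-cs}G(\omega)$ by (10). Since $s=C_0\beta^3$, Fourier inversion gives
$$|f(Ox)-f(x)|\le C(s8^{-\beta}+e^{-cs})\le C2^{-\beta}.\qquad∎$$

The next proposition explains why a parity cannot replace the gadget. It is not used in the proofs above.

**Proposition A.1** (Parities leak to pairs). *Let $3\le r\le d$ and $B\ge2$. Suppose that $p(x)\propto e^{\lambda x_1\cdots x_r}\prod_{i=1}^rw(x_i)$ belongs to $\mathcal P_{r,d,B}$, where $w$ is even. Then the polynomial $\psi=w''/w$ satisfies*
$$\operatorname{Cov}_p\big(\psi(x_1),\,x_2^2\big)\ge\lambda^2B^{-C}.$$

*Proof.* Integrating by parts twice gives $\mathbb E[\psi(x_1)\mid x_2,\dots,x_r]=\lambda^2(x_2\cdots x_r)^2$. Put $t=x_2^2$ and $G(t)=\mathbb E[(x_3\cdots x_r)^2\mid t]$. The covariance in question is $\lambda^2\operatorname{Cov}(tG(t),t)$.

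The magnitudes $|x_i|$ have joint density proportional to $\cosh(\lambda|x_1\cdots x_r|)\prod_iw(|x_i|)$. This density is log-supermodular, because $u\mapsto\log\cosh(\lambda e^u)$ is convex. Under such a density, conditional expectations of increasing functions are nondecreasing (Karlin and Rinott, 1980). So $G$ is nondecreasing.

For $t>t'$ we therefore have $tG(t)-t'G(t')\ge(t-t')\max\{G(t),G(t')\}$. Taking $t'$ to be an independent copy of $t$,
$$\operatorname{Cov}(tG(t),t)\ge\tfrac12\,\mathbb E\big[(t-t')^2G(t)\big]\ge\tfrac12\operatorname{Var}(x_2^2)\;\mathbb E\big[(x_3\cdots x_r)^2\big].$$
Theorem 2.1 bounds both factors below by $B^{-C}$. ∎

## B Moment Bounds

**Lemma B.1.** *Let $p_\theta\in\mathcal P^\Delta_{n,d,B}$, and let $W$ be as in Section 5. Then $\mathbb E|x^a|\le W^{|a|}$ whenever $|a|\le4d$.*

*Proof.* All moments are finite, because the base measure dominates at infinity. Let $t=\max_i(\mathbb E\,x_i^{5d+1})^{1/(5d+1)}$, where the exponent $5d+1$ is even. By Hölder's inequality, $\mathbb E|x^a|\le t^{|a|}$ for $|a|\le5d+1$. It therefore suffices to show $t\le W$, and we may assume $t\ge1$.

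Apply (8) at a maximizing index $i$ with $g=x_i^{4d+1}$. This gives
$$(d+1)\,t^{5d+1}=(4d+1)\,\mathbb E[x_i^{4d}]+\mathbb E[x_i^{4d+1}f_i]\le(4d+1+W)\,t^{5d}.$$
Hence $t\le4+W/4\le W$, since $W\ge27$. ∎
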